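# Provability Semantics of Necessary Rationality: the Perfectly Transparent Equilibrium, Admissibility and Gödel's Second Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourny characterized the Perfectly Transparent Equilibrium (PTE) with Kripke models in which logical omniscience comes in stipulated levels. He conjectured that some weakening of logical omniscience is unavoidable. We derive the levels from Gödel's second incompleteness theorem, and we prove a converse.

Given a finite game, we add to Peano arithmetic a name for the outcome and one self-referential axiom scheme, which mentions no levels. It says that, given any true arithmetical sentence, the outcome is rational relative to the outcomes that the theory cannot refute from that sentence. For every criterion of rationality this theory is unique, and the $k$-th iterated consistency statement proves in it exactly $k$ rounds of elimination. Under Fourny's criterion and without ties, this yields the PTE, and the theory is $\omega$-consistent exactly when the PTE exists. Under weak dominance, it yields iterated admissibility.

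For the converse, we take any transitive Kripke frame and require that the possible worlds be exactly the rational ones, in the same sense. For admissibility, this requirement can be met in all finite games if and only if the frame validates Gödel's second theorem for all iterated consistency statements. It can be met in all games, including infinite ones, if and only if the frame validates Löb's axiom. Under Fourny's criterion, the former condition is equivalent to uniqueness of the model in all finite games without ties. For these games we also prove a precise form of the conjectured impossibility triangle.

## 1 Introduction: where the levels of logical omniscience come from

Hofstadter (1983) argued that logic alone leads ideal reasoners to a common answer. Dupuy (2000) proposed Perfect Prediction, under which players are rational and correctly predicted in all possible worlds. Fourny (2017) turned these ideas into an elimination procedure for games in normal form, whose result is the PTE.

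Fourny (2018) then gave the PTE a Kripke semantics. His worlds are arranged in levels of logical omniscience, truth values in impossible worlds are set by hand, and a full-support condition is imposed level by level. The rounds of the algorithm are thus already present in the assumptions. He closes by conjecturing an impossibility triangle: factual omniscience, full logical omniscience and necessary rationality cannot coexist in a useful model.

The theory of weak dominance has an older version of the same difficulty. A strategy that justifies an elimination may itself be eliminated, and Samuelson (1992) showed that common knowledge of admissibility can therefore be contradictory. The standard remedies use lexicographic beliefs or an indexed hierarchy of rationality conditions (Brandenburger et al 2008; Keisler and Lee 2011; Halpern and Pass 2019; Catonini and De Vito 2023). Zvesper and Apt (2010) give a fixed-point logic for monotone criteria, and van Benthem (2007) obtains elimination procedures by announcing rationality repeatedly.

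We ask whether a single assumption of rationality, with no levels in it, can determine these solutions, and which logics allow this. The answer has two halves.

First, ordinary arithmetic allows it in every finite game (Theorem 1). We read "possible" as "not refutable", and let the theory assert that the players are rational with respect to what the theory itself leaves possible. The rounds of elimination then emerge as iterated consistency statements. The order of elimination reflects the relative strength of the players' logics. Suitably interleaved logics give a unique, individually rational and Pareto optimal outcome in every finite game without ties (Corollary 2).

Second, incompleteness is necessary. Among transitive frames, the corresponding requirement for admissibility is satisfiable in all finite games exactly when Gödel's second theorem holds at every finite level (Theorem 3). It is satisfiable in all games exactly when Löb's axiom holds (Theorem 4). Samuelson's paradox thus arises on every other transitive frame. For finite games without ties, Theorem 5 proves the impossibility triangle and shows that Fourny's levels appear wherever a choice is left open.

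The closest earlier work is Ewerhart's. Ewerhart (1997) studies players who act on provable consequences of their assumptions, and traces impossibility results to undecidable statements. Ewerhart (2002), which we know only through later accounts (Brandenburger 2007), derives iterated admissibility from provability. His players discard a strategy unless it can be proved that it should be kept. The idea of linking admissibility to provability is his. We use the opposite default, treat arbitrary criteria and unequal logics, and prove the converse.

Proof-based agents, and their use of iterated consistency, come from Barasz et al (2014); see Critch (2019) and Duclaux et al (2026) for later developments. The need to guard against conditionals with refutable antecedents is familiar in that literature (Soares and Fallenstein 2015). Our uniqueness argument follows the de Jongh–Sambin fixed-point theorem (Boolos 1993).

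Section 2 recalls the elimination procedures. Sections 3 and 4 set up the arithmetical and Kripke frameworks. Section 5 states and proves the theorems, and Section 6 concludes.

## 2 Background: criteria of rationality and iterated elimination

### 2.1 Games and criteria

A game $\Gamma=(P,(\Sigma_i)_i,(u_i)_i)$ has finitely many players, nonempty strategy sets, and real payoffs on the set of profiles $\Sigma=\prod_i\Sigma_i$. It has *no ties* if every $u_i$ is injective. A strategy *occurs* in $A\subseteq\Sigma$ if it is a coordinate of an element of $A$.

**Definition 1 (Criterion).** A criterion is a family of maps $F_i:2^\Sigma\to2^\Sigma$ with $F_i(\emptyset)=\Sigma$. We write $F(A)=\bigcap_iF_i(A)$.

The set $F_i(A)$ consists of the profiles at which player $i$ is rational when exactly the profiles in $A$ are possible. The condition on $\emptyset$ says that a contradictory supposition supports no objection. We use two criteria in particular, defined as follows for nonempty $A$.

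*Preemption* is Fourny's criterion. A player who knows the outcome does not accept less than some possible strategy would guarantee:
$$F_i(A)=\Big\{s\in\Sigma:\ u_i(s)\ge\max_{a\in\Sigma_i\text{ occurring in }A}\ \ \min_{t\in A,\ t_i=a}u_i(t)\Big\}.$$

*Admissibility* puts $s$ in $F_i(A)$ unless some finitely supported mixture over $\Sigma_i$ does at least as well as $s_i$ against $t_{-i}$ for all $t\in A$, and better for some $t\in A$. Here $F(A)$ is a product set. A unique best reply to some $t_{-i}$ with $t\in A$ is always admissible.

### 2.2 Iterated elimination

**Definition 2 (Elimination).** Let $\mathcal S_0=\Sigma$, and let $\mathcal S_\alpha=\bigcap_{\beta<\alpha}F(\mathcal S_\beta)$ for every ordinal $\alpha>0$.

Thus $\mathcal S_{k+1}=\mathcal S_k\cap F(\mathcal S_k)$. In a finite game, the sequence is constant from some finite stage on, and under admissibility $\mathcal S_\omega$ is the set of iteratively admissible profiles.

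Under preemption, each $\mathcal S_k$ is defined by lower bounds on the payoffs, so $F(\mathcal S_k)\subseteq\mathcal S_k$ whenever $\mathcal S_k\neq\emptyset$. These sets are therefore Fourny's sets of level-$k$ individually rational profiles. In a finite game without ties, a PTE is an element of $\mathcal S_\omega$.

**Definition 3 (Schedule).** A schedule is a family of infinite sets $K_i\subseteq\mathbb N$. In a finite game, scheduled elimination is given by
$$\mathcal S_0=\Sigma,\qquad \mathcal S_{k+1}=\mathcal S_k\cap\bigcap_{i:\,k\in K_i}F_i(\mathcal S_k),\qquad \mathcal S_\omega=\bigcap_k\mathcal S_k.$$

Since $K_i$ is infinite, $\mathcal S_\omega\subseteq F_i(\mathcal S_\omega)$ for all $i$. Unless a schedule is mentioned, $K_i=\mathbb N$, which gives back Definition 2.

## 3 Arithmetical framework

### 3.1 The general idea

We add to the language of arithmetic a constant $c$ for the outcome of a finite game, whose profiles are coded by numbers. A sentence is *arithmetical* if it does not mention $c$.

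A player may know more or less mathematics, and what she can refute depends on how much she knows. We require the outcome to be rational whichever true arithmetical sentence she takes as her evidence. She reasons within the very theory that states this requirement.

### 3.2 Provability and iterated consistency

Fix a base theory $B$ that extends Peano arithmetic (PA) by an elementary set of true arithmetical axioms. The main case is $B=\mathrm{PA}$.

A theory $T$ is always given by a $\Sigma^0_1$ formula defining its axioms. We write $\Box_T$ for its standard provability predicate, $\Diamond_T\psi$ for $\neg\Box_T\neg\psi$, and $\Diamond$ for $\Diamond_B$. Two theories are *provably equal* if PA proves that they have the same theorems.

Besides the derivability conditions, we use two classical facts (Boolos 1993), for arithmetical sentences $\psi$:

- *Löb's theorem.* If $\mathrm{PA}\vdash\Box_{\mathrm{PA}}\psi\to\psi$, then $\mathrm{PA}\vdash\psi$.
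- *Gödel's second theorem, formalized.* $\mathrm{PA}\vdash\Diamond\psi\to\Diamond(\psi\wedge\neg\Diamond\psi)$.

Let $\mathrm{Con}^0=\top$, $\mathrm{Con}^{k+1}=\Diamond\mathrm{Con}^k$ and $D_k=\mathrm{Con}^k\wedge\neg\mathrm{Con}^{k+1}$. Then PA proves
$$\mathrm{Con}^{k+1}\to\mathrm{Con}^k\qquad\text{and}\qquad\mathrm{Con}^{k+1}\to\Diamond D_k.\tag{1}$$
Since $B$ is sound, every $\mathrm{Con}^k$ is true. Hence every $B+D_k$ is consistent.

### 3.3 The players' logics

We allow player $i$ a private axiom $\theta_i$. The players have a *common logic* if every $\theta_i$ is $\top$.

**Definition 4 (Following a schedule).** A true arithmetical sentence $\theta$ follows $K\subseteq\mathbb N$ if $B\vdash D_k\to\theta$ for each $k\in K$, and $B\vdash D_k\to\neg\theta$ for each $k\notin K$.

The sentence $\top$ follows $\mathbb N$, and $\mathrm{Con}^m$ follows $\{m,m+1,\dots\}$. Every decidable $K$ is followed by the sentence "the least $x$ such that $B+\mathrm{Con}^x$ is inconsistent, if there is one, lies in $K$". Indeed, this sentence is vacuously true, and $D_k$ provably implies that the least such $x$ is $k$.

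### 3.4 Necessary rationality

For arithmetical $\psi$ and $A\subseteq\Sigma$, we write $\mathrm{Poss}_T(\psi)=A$ for the arithmetical sentence
$$\bigwedge_{s\in A}\Diamond_T(\psi\wedge c=s)\ \wedge\bigwedge_{s\in\Sigma\setminus A}\neg\Diamond_T(\psi\wedge c=s).$$

**Definition 5 (Theory of necessary rationality).** Let $\Phi(T)$ consist of $B$, the axiom $c\in\Sigma$, and the axioms
$$\mathrm{RAT}^T_i(\varphi,A):\qquad \varphi\ \wedge\ \big(\mathrm{Poss}_T(\theta_i\wedge\varphi)=A\big)\ \to\ c\in F_i(A)$$
for all players $i$, arithmetical sentences $\varphi$ and sets $A\subseteq\Sigma$. A theory of necessary rationality is a theory $T$ that is provably equal to $\Phi(T)$.

For preemption with a common logic, the scheme amounts to the following, for all strategies $a$ and payoffs $v$:
$$\varphi\ \wedge\ \Diamond_T(\varphi\wedge c_i=a)\ \wedge\ \Box_T\big(\varphi\wedge c_i=a\to u_i(c)\ge v\big)\ \to\ u_i(c)\ge v.$$
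No player settles for less than an unrefuted strategy provably guarantees. Knowledge of strategies enters through the comparison with the actual payoff $u_i(c)$.

## 4 Kripke framework

### 4.1 Frames and solutions

To see which properties of arithmetic matter, we impose the same requirement on an abstract logic.

A *frame* is a nonempty set $W$ of states with a transitive relation $\mathcal L$ of logical accessibility, common to all players. If $w\mathcal Lv$, we say that $w$ *sees* $v$. Transitivity expresses that what is necessary is necessarily so. It holds in provability logic and in the usual logics of knowledge and belief.

A state fixes the background facts, but not the play. An *assignment* $X:W\to2^\Sigma$ declares the possible worlds to be the pairs $(w,s)$ with $s\in X(w)$. Given evidence $E\subseteq W$, the profiles possible from $w$ are
$$X_w(E)=\bigcup\{X(v):\ w\mathcal Lv,\ v\in E\}.$$

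**Definition 6 (Solution).** Let
$$\widehat X(w)=\bigcap_{E\subseteq W,\ w\in E}F(X_w(E)).$$
The assignment $X$ is a solution if $X=\widehat X$.

The inclusion $X\subseteq\widehat X$ is necessary rationality. The reverse inclusion says that only irrationality makes a profile impossible. It corresponds to $T$ having no further axioms about $c$. It plays the role of Fourny's full support, and of "all I know" in Halpern and Pass (2019).

### 4.2 Gödelian and Löbian frames

A state is *grounded* if no infinite $\mathcal L$-path starts from it. The *level* of a state is the ordinal
$$h(w)=\sup\{h(v)+1:\ w\mathcal Lv,\ v\text{ grounded}\}.$$
This is a well-founded recursion on grounded states, and it then defines $h$ everywhere. Transitivity gives $h(v)\le h(w)$ whenever $w\mathcal Lv$. By transitivity and induction, $w$ sees a grounded state of every level below $h(w)$. Every ungrounded state sees an ungrounded state.

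**Definition 7 (Gödelian and Löbian frames).** A frame is Gödelian if every ungrounded state has infinite level. It is Löbian if every state is grounded.

The modal formula $\Diamond^k\top\wedge\neg\Diamond^{k+1}\top$ holds exactly at grounded states of level $k$. So a frame is Gödelian exactly when it validates, for all $k$,
$$\Diamond^{k+1}\top\to\Diamond(\Diamond^k\top\wedge\neg\Diamond^{k+1}\top).$$
This is Gödel's second theorem in the form (1). For $k=0$, it says that a consistent logic does not prove its consistency. A frame is Löbian exactly when it validates $\Box(\Box p\to p)\to\Box p$ (Boolos 1993).

### 4.3 Full logical omniscience

Suppose that a model of Fourny (2018) has a single level, and that all its logically possible worlds are normal. His convention on closest states then gives the following structure.

**Definition 8 (Fully omniscient rational model).** Such a model consists of a nonempty set $\Lambda$ of logically possible worlds, a map $\sigma:\Lambda\to\Sigma$, and a closest-state function $f$. For each $w\in\Lambda$ and each $a\in\Sigma_i$ occurring in $\sigma(\Lambda)$, we require
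$$f(w,i,a)\in\Lambda,\qquad \sigma_i(f(w,i,a))=a,\qquad u_i(\sigma(w))\ge u_i(\sigma(f(w,i,a))).$$

The conjecture leaves the word "useful" undefined. We read it as requiring at least two logically possible profiles, so that someone could have acted otherwise.

## 5 Characterization of necessary rationality

### 5.1 Theorems and characterization

We start with arithmetic.

**Theorem 1.** *Take a finite game, a criterion and a schedule $(K_i)$, and let $\theta_i$ follow $K_i$. A theory $T$ of necessary rationality exists, and any two are provably equal. Moreover:*

*(a) $T+\mathrm{Con}^k+(c=s)$ is consistent if and only if $s\in\mathcal S_k$.*

*(b) If $k\ge1$, $\mathcal S_k\ne\mathcal S_{k-1}$ and $\varphi$ is arithmetical, then $T+\varphi\vdash c\in\mathcal S_k$ if and only if $B+\varphi\vdash\mathrm{Con}^k$.*

*(c) $T$ is true in the natural numbers, with $c$ read as $s$, if and only if $s\in\mathcal S_\omega$.*

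*(d) If $\mathcal S_\omega\neq\emptyset$, the arithmetical theorems of $T$ are those of $B$. Otherwise they are those of $B+\neg\mathrm{Con}^e$, where $e$ is least with $\mathcal S_e=\emptyset$. In that case $T$ is consistent but $\omega$-inconsistent.*

In other words, if round $k$ eliminates anything, then $\mathrm{Con}^k$ is exactly the mathematics needed to carry it out.

**Corollary 1.** *Take a finite game without ties, preemption and a common logic. The following are equivalent:*

*(a) $s$ is the PTE.*

*(b) $T$ is true in the natural numbers with $c$ read as $s$.*

*(c) For some $k$, the theory $T+\mathrm{Con}^k$ is consistent and proves $c=s$.*

*In particular, the PTE exists if and only if $T$ is $\omega$-consistent.*

With admissibility and a common logic, $T$ is true of exactly the iteratively admissible profiles. The proof of Theorem 1 uses only that $\Sigma$ is a finite set. It therefore covers every procedure that computes the next set of survivors from the current one. Examples are extensive-form rationalizability (Battigalli and Siniscalchi 2002), iterated regret minimization in pure strategies (Halpern and Pass 2012), and the PTE of games in extensive form (Fourny 2019).

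The PTE need not exist. Existence is restored if the players' logics are interleaved.

**Corollary 2.** *For each $n$, there are true sentences $\theta_1,\dots,\theta_n$, independent of the game, with the following property. In every finite $n$-player game without ties, the theory of necessary rationality for preemption is true of exactly one profile. This profile is individually rational and Pareto optimal.*

For an example of unequal logics, take the prisoner's dilemma with payoffs $CC=(2,2)$, $CD=(0,3)$, $DC=(3,0)$ and $DD=(1,1)$. With a common logic, $\mathcal S_1=\{CC,DD\}$ and $\mathcal S_2=\{CC\}$, so proving cooperation takes exactly $\mathrm{Con}^2$. Now let $\theta_1=\top$ and $\theta_2=\mathrm{Con}^2$. Player 2 then misses the first two rounds, and the successive sets are $\{CC,DC,DD\}$, $\{CC,DC\}$ and $\{DC\}$. The player with the stronger logic is exploited.

One may object that an uninterpreted constant hides how the players decide. For evidence of bounded complexity, it can be replaced by a public definition, and no new axioms are then needed.

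**Theorem 2.** *In Theorem 1, suppose $\mathcal S_\omega\ne\emptyset$. Let $m\ge2$ be such that every $\theta_i$ is $\Sigma^0_m$. There is an arithmetical definition of a profile $\hat c$ such that:*

*(a) PA proves that $\Diamond_B(\psi\wedge\hat c=s)\leftrightarrow\Diamond_T(\psi\wedge c=s)$ for all $\Sigma^0_m$ sentences $\psi$ and all $s\in\Sigma$.*

*(b) $B$ proves each axiom $\mathrm{RAT}_i(\varphi,A)$ with $\varphi\in\Sigma^0_m$, with $B$ and $\hat c$ in place of $T$ and $c$.*

Next come the converses. Recall that all frames are transitive.

**Theorem 3.** *For any frame, the following are equivalent:*

*(a) The frame is Gödelian.*

*(b) Every criterion has a solution in every finite game.*

*(c) Admissibility has a solution in every finite two-player game.*

*(d) Preemption has exactly one solution in every finite two-player game without ties.*

*In that case, $w\mapsto\mathcal S_{h(w)}$ is the greatest solution for every criterion and finite game. For preemption without ties it is the only one, whatever the number of players.*

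**Theorem 4.** *For any frame, the following are equivalent, where games may be infinite:*

*(a) The frame is Löbian.*

*(b) Every criterion has exactly one solution in every game, namely $w\mapsto\mathcal S_{h(w)}$.*

*(c) Admissibility has a solution in every two-player game with payoffs in $\{0,1,2\}$.*

Finally, we return to the triangle.

**Theorem 5.** *Let $\Gamma$ be a finite game without ties.*

*(a) In a fully omniscient rational model, the same profile is played in all logically possible worlds.*

*(b) Let $X$ be a solution for preemption on any frame. If $|X(w)|\ge2$, then $w$ is grounded, its level $k$ is finite, and $X(w)=\mathcal S_k$.*

Part (a) is the conjecture as read in Section 4.3, and its proof is short. Part (b) shows that Fourny's levels are forced wherever the background facts leave the play open.

### 5.2 Canonical theory

We work in the setting of Theorem 1. Fix $N$ with $\mathcal S_N=\mathcal S_\omega$. Put $H_k=D_k$ for $k<N$, and $H_N=\mathrm{Con}^N$. By (1), PA proves that exactly one of $H_0,\dots,H_N$ holds.

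**Definition 9 (Canonical theory).** The canonical theory is $U=B+\chi(c)$, where
$$\chi(c)=\bigvee_{k\le N}(H_k\wedge c\in\mathcal S_k).$$

### 5.3 Properties of the canonical theory

**Lemma 1 (Possible profiles).** *PA proves the following for all arithmetical sentences $\psi$ at once. For each $s\in\Sigma$,*
$$\Diamond_U(\psi\wedge c=s)\ \leftrightarrow\bigvee_{k\le N:\ s\in\mathcal S_k}\Diamond(\psi\wedge H_k).\tag{2}$$
*Hence $\mathrm{Poss}_U(\psi)=\mathcal S_j$ for the least $j\le N$ such that $\Diamond(\psi\wedge H_j)$, and $\mathrm{Poss}_U(\psi)=\emptyset$ if there is no such $j$.*

*Proof (Lemma 1).* The constant $c$ occurs neither in $B$ nor in $\psi$. Substituting the numeral of $s$ for $c$ shows that $U+\psi+(c=s)$ is consistent if and only if $B+\psi+\chi(s)$ is. PA verifies this uniformly in $\psi$.

The sentence $\chi(s)$ is provably equivalent to the disjunction of those $H_k$ with $s\in\mathcal S_k$. Since $\Diamond$ distributes over finite disjunctions, (2) follows. The second claim holds because the sets $\mathcal S_k$ decrease. ∎

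**Lemma 2 (Fixed point).** *The theories $U$ and $\Phi(U)$ are provably equal.*

*Proof (Lemma 2).* We first show that, for each $i$ and $A$, the theory $U$ proves the single sentence
$$\forall\varphi\ \big(\mathrm{Poss}_U(\theta_i\wedge\varphi)=A\ \to\ c\in F_i(A)\big),\tag{3}$$
where $\varphi$ ranges over codes of arithmetical sentences.

Reason in $U$, and let $d$ be the index with $H_d$, so that $c\in\mathcal S_d$. The case $A=\emptyset$ is immediate. Otherwise, Lemma 1 gives $A=\mathcal S_j$ for some $j$ such that $\Diamond(\theta_i\wedge\varphi\wedge H_j)$. This implies $\Diamond\mathrm{Con}^j$, which is $\mathrm{Con}^{j+1}$. There are two cases.

- If $j<N$, then $d\ge j+1$. Also $j\in K_i$, since otherwise $B$ refutes $\theta_i\wedge D_j$ and PA verifies that it does. Hence $c\in\mathcal S_{j+1}\subseteq F_i(\mathcal S_j)$.
- If $j=N$, then $d=N$, and $c\in\mathcal S_N\subseteq F_i(\mathcal S_N)$.

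This proves (3). Each rationality axiom follows from an instance of (3). So PA proves that all axioms of $\Phi(U)$ are theorems of $U$.

Conversely, reason in $\Phi(U)$, and let $d$ be the index with $H_d$. Take $j<d$ and a player $i$ with $j\in K_i$. Then $\mathrm{Con}^{j+1}$ holds, so (1) gives both $\mathrm{Con}^j$ and $\Diamond D_j$.

Since $B\vdash D_j\to\theta_i\wedge\mathrm{Con}^j$, we get $\Diamond(\theta_i\wedge\mathrm{Con}^j\wedge H_j)$. For $k<j$, the theory $B$ refutes $\mathrm{Con}^j\wedge H_k$. Lemma 1 therefore gives
$$\mathrm{Poss}_U(\theta_i\wedge\mathrm{Con}^j)=\mathcal S_j.$$
The axiom $\mathrm{RAT}^U_i(\mathrm{Con}^j,\mathcal S_j)$ now yields $c\in F_i(\mathcal S_j)$. This holds for all such $j$ and $i$, and $c\in\Sigma$, so $c\in\mathcal S_d$.

Thus $\Phi(U)\vdash\chi(c)$. This is one finite derivation, and PA verifies it. ∎

For Theorem 2, we need a definition whose value the evidence cannot constrain. The construction is classical (Kripke 1962; Guaspari 1979), and we include it for completeness.

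**Lemma 3 (Flexible profile).** *For each $m\ge1$, there is a definition $g$ of a profile, provably unique in PA, such that PA proves: for all $\Sigma^0_m$ sentences $\psi$ and all $s\in\Sigma$, $\Diamond\psi\to\Diamond(\psi\wedge g=s)$.*

*Proof (Lemma 3).* Use the diagonal lemma and the truth predicate for $\Sigma^0_m$ sentences to define $g$ as follows. A *candidate* is the code $p$ of a $B$-proof of a sentence $\psi_p\to g\ne s_p$, where $\psi_p\in\Sigma^0_m$ and $s_p\in\Sigma$. Let $g=s_p$ for the least candidate $p$ with $\psi_p$ true, and let $g=\min\Sigma$ if there is none.

Suppose that $q$ codes a $B$-proof of $\psi\to g\ne s$. The theory $B+\psi$ proves that the least candidate with a true antecedent exists and is at most $q$. It also proves which numbers up to $q$ are candidates.

For each candidate $p\le q$, the supposition that $p$ is that least one gives $\psi_p$ and $g=s_p$. The proof $p$ itself then gives $g\neq s_p$. So $B+\psi$ is inconsistent. This refutation is built from $q$ by a primitive recursive construction, which PA verifies. ∎

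### 5.4 Properties of solutions on frames

**Lemma 4 (Preemption without ties).** *Take a finite game without ties, and preemption.*

*(i) If $A\subseteq F(A)$, then $|A|\le1$.*

*(ii) If $s$ is Pareto optimal, then $F(\{s\})=\{s\}$.*

*Proof (Lemma 4).* Let $A\subseteq F(A)$ be nonempty, and let $s$ minimize $u_i$ on $A$. For each $a\in\Sigma_i$ occurring in $A$, the condition $s\in F_i(A)$ gives some $t\in A$ with $t_i=a$ and $u_i(t)\le u_i(s)$. Without ties, $t=s$. So only one strategy of each player occurs in $A$. For (ii), $F(\{s\})$ is the set of profiles that give every player at least as much as $s$. ∎

Part (i) is the reason for the uniqueness of the PTE in Fourny (2017).

**Lemma 5 (Levels).** *Take any game, criterion and frame.*

*(i) If $w$ is grounded and $X(v)=\mathcal S_{h(v)}$ for all $v$ seen by $w$, then $\widehat X(w)=\mathcal S_{h(w)}$.*

*(ii) If $X$ is a solution, then $X(w)\subseteq\mathcal S_{h(w)}$ for all $w$, with equality if $w$ is grounded.*

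*Proof (Lemma 5).* (i) A grounded state does not see itself, and the sets $\mathcal S_\beta$ decrease. So the sets $X_w(E)$ with $w\in E$ are exactly $\emptyset$ and the $\mathcal S_\beta$ with $\beta<h(w)$.

(ii) Equality at grounded states follows from (i) by induction. For arbitrary $w$, we show $X(w)\subseteq\mathcal S_\alpha$ by induction on $\alpha\le h(w)$. Given $\beta<\alpha$, choose a grounded $v$ of level $\beta$ seen by $w$. Since $X(w)\subseteq\mathcal S_\beta=X(v)$, we have $X_w(\{w,v\})=\mathcal S_\beta$, whether or not $w$ sees itself. Hence $X(w)\subseteq F(\mathcal S_\beta)$ for all $\beta<\alpha$. ∎

For the next two lemmas, suppose that the frame has ungrounded states. Let $\alpha$ be their least level, and let $Z$ be the set of ungrounded states of level $\alpha$. Each state in $Z$ sees a state in $Z$, and every ungrounded state that it sees lies in $Z$.

The next construction places an example in the style of Samuelson (1992) behind a delay of $\alpha$ rounds.

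**Lemma 6 (A game with no solution).** *There is a two-player game with payoffs in $\{0,1,2\}$ in which admissibility has no solution on this frame. The game is finite if $\alpha$ is finite.*

*Proof (Lemma 6).* Consider the tree of finite, strictly decreasing sequences of ordinals below $\alpha$. The children of a sequence are its extensions by one term. Call the empty sequence $b$, and add a new root $r$ whose only child is $b$. Give a nonempty sequence its last term as rank, give $b$ rank $\alpha$, and give $r$ rank $\alpha+1$.

The nodes at odd distance from $r$ are strategies of player 1. The other nodes are strategies of player 2. Each player $i$ also has a safe strategy $o_i$, which always pays her 1. A node pays its owner 2 against each of its children and 0 against everything else, with one exception: $b$ pays 1 against $o_2$. On four of the profiles, the payoffs are:

| | $o_2$ | $r$ |
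|---|---|---|
| $o_1$ | 1, 1 | 1, 0 |
| $b$ | 1, 1 | 0, 2 |

*Step 1: these four profiles lie in $\mathcal S_\alpha$.* We show by induction on $\beta\le\alpha$ that $o_1$, $o_2$ and all nodes of rank at least $\beta$ occur in the product set $\mathcal S_\beta$. For $\gamma<\beta$, each of them is the unique best reply to a strategy occurring in $\mathcal S_\gamma$. Indeed, $o_1$ is the unique best reply to $r$, and $o_2$ to $o_1$. A node of rank at least $\beta$ is the unique best reply to one of its children of rank at least $\gamma$. So all of them are admissible against $\mathcal S_\gamma$.

Now suppose that $X$ is a solution, and let $v\in Z$. By Lemma 5, $X\subseteq\mathcal S_\alpha$ on $Z$. So if $E$ contains a grounded state seen by $v$, then $X_v(E)=\mathcal S_\beta$ for some $\beta<\alpha$, and every such $\beta$ arises. For any other $E$, we have $X_v(E)=X_v(E\cap Z)$. Therefore
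$$X(v)=\mathcal S_\alpha\cap\bigcap_{E\subseteq Z,\ v\in E}F(X_v(E)).\tag{4}$$

*Step 2: $X_v(Z)\neq\emptyset$ for all $v\in Z$.* Otherwise, take $v'\in Z$ seen by $v$. Then $X(v')=\emptyset$, and $X_{v'}(Z)=\emptyset$ by transitivity. But then (4) gives $X(v')=\mathcal S_\alpha$, which is nonempty.

*Step 3: $X(v)\subseteq\{o_1,b\}\times\{o_2,r\}$ for all $v\in Z$.* Suppose that a node $x\ne b$ occurs in $X(v)$. It is admissible against the nonempty set $X_v(Z)$. So one of its children occurs in that set, since otherwise the safe strategy strictly dominates it. This child occurs in $X(v')$ for some $v'\in Z$. If $x$ were a proper descendant of $b$, repeating the argument would produce an infinite decreasing sequence of ordinals.

*Step 4: for some $w\in Z$, the strategy $r$ does not occur in $X_w(Z)$.* If $r$ occurs in no $X(v)$ with $v\in Z$, any $w\in Z$ will do. Otherwise, the argument of Step 3 shows that $b$ occurs in $X(w)$ for some $w\in Z$. Only $o_2$ and $r$ can occur for player 2 in $X_w(Z)$. If $r$ did, then $o_1$ would weakly dominate $b$ against that set.

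*Step 5: the contradiction.* Let $Z'$ be the nonempty set of states in $Z$ seen by this $w$. For $v\in Z'$, we have $X(v)\subseteq\{o_1,b\}\times\{o_2\}$. By transitivity, every state in $Z$ seen by $v$ lies in $Z'$.

Thus, for $v\in Z'$, only $o_2$ can occur for player 2 in the sets $X_v(E)$ of (4). Both $o_1$ and $b$ are best replies to $o_2$. By Step 1, the right side of (4) is then a product whose first factor contains $o_1$ and $b$. So each $X(v)$ with $v\in Z'$ is either empty or equal to $\{o_1,b\}\times\{o_2\}$.

It follows that each $X_v(E)$ in (4), for $v\in Z'$, is also one of these two sets. The profile $(b,r)$ belongs to the image of both under $F$, because $r$ is the unique best reply to $b$. Hence (4) gives $(b,r)\in X(v)$, contrary to the choice of $w$. ∎

**Lemma 7 (A game with two solutions).** *If $\alpha=n$ is finite, there is a finite two-player game without ties in which preemption has two distinct solutions on this frame.*

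*Proof (Lemma 7).* Let $m=2n+2$, and give both players the strategies $0,\dots,m-1$. Put
$$u_1(x,y)=m\cdot\big((x+y)\bmod m\big)+x,\qquad u_2=-u_1.$$
There are no ties, and every profile is Pareto optimal. Call $(x+y)\bmod m$ the *layer* of $(x,y)$. Each layer meets every row and every column. Higher layers are better for player 1 and worse for player 2.

Suppose that $k<n$ and that $\mathcal S_k$ contains the layers $k,\dots,m-1-k$. Then, within $\mathcal S_k$, no row guarantees player 1 more than her best payoff in layer $k$. Likewise, no column guarantees player 2 more than her best payoff in layer $m-1-k$. So $\mathcal S_{k+1}$ contains the layers $k+1,\dots,m-2-k$. By induction, $|\mathcal S_n|\ge2$.

Choose a profile $s$ that lies in every nonempty $\mathcal S_k$. Lemma 4 gives $\mathcal S_{n+1}\ne\mathcal S_n$. So, whether or not $\mathcal S_{n+1}$ is empty, there is $t\in\mathcal S_n\setminus\mathcal S_{n+1}$ with $t\ne s$.

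Define $X(w)=\mathcal S_{h(w)}$ at grounded states, and $X(w)=\mathcal S_{h(w)}\cap\{s\}$ at ungrounded ones. By Lemma 5(i), we only need to check $X=\widehat X$ at an ungrounded $w$. The evidence sets $\{w,v\}$, with $v$ grounded and seen by $w$, give $\widehat X(w)\subseteq\mathcal S_{h(w)}$. This settles the case $\mathcal S_{h(w)}=\emptyset$.

Otherwise, $X=\{s\}$ at $w$ and at every ungrounded state that $w$ sees, and there is at least one such state. The nonempty sets $X_w(E)$ with $w\in E$ are then exactly $\{s\}$ and the $\mathcal S_\beta$ with $\beta<h(w)$. By Lemma 4(ii), $\widehat X(w)=\{s\}$. So $X$ is a solution.

Now define $Y=\{t\}$ on $Z$, let $Y=\emptyset$ at the states outside $Z$ that see a state in $Z$, and let $Y=X$ elsewhere.

- On $Z$, the preceding argument with $t$ in place of $s$ gives $\widehat Y=\{t\}$.
- A state $w\notin Z$ that sees $Z$ is ungrounded and has level above $n$. Evidence sets of the form $\{w,v\}$ give $\widehat Y(w)\subseteq\mathcal S_{n+1}\cap F(\{t\})=\emptyset$.
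- By transitivity, any remaining state sees only remaining states. There, $\widehat Y=\widehat X=X=Y$.

So $Y$ is a solution, and it differs from $X$ on $Z$. ∎

### 5.5 Proof of the main theorems

*Proof (Theorem 1).* Existence is Lemma 2. For uniqueness, let $T$ be any theory of necessary rationality, and let $\eta$ be the sentence $\forall x\,(\Box_Tx\leftrightarrow\Box_Ux)$.

Reason in PA, and assume $\Box_{\mathrm{PA}}\eta$. Then, for all $i$, $\varphi$ and $A$, PA proves
$$\mathrm{RAT}^T_i(\varphi,A)\leftrightarrow\mathrm{RAT}^U_i(\varphi,A).$$
Both $\Phi(T)$ and $\Phi(U)$ contain PA, so they have the same theorems. By hypothesis, $T$ has the theorems of $\Phi(T)$. By Lemma 2, $U$ has those of $\Phi(U)$. Hence $\eta$ holds.

We have shown $\mathrm{PA}\vdash\Box_{\mathrm{PA}}\eta\to\eta$, and Löb's theorem gives $\mathrm{PA}\vdash\eta$. Since PA is sound, it remains to prove (a)–(d) for $U$.

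(a) The theory $B+\mathrm{Con}^k+H_j$ is consistent exactly when $j\ge\min(k,N)$. By (2), $U+\mathrm{Con}^k+(c=s)$ is therefore consistent exactly when $s\in\mathcal S_{\min(k,N)}=\mathcal S_k$.

(b) One direction holds because $U\vdash\mathrm{Con}^k\to c\in\mathcal S_k$. For the other, note that $k\le N$. If $B+\varphi\nvdash\mathrm{Con}^k$, then $B+\varphi+H_j$ is consistent for some $j<k$. Take $s\in\mathcal S_{k-1}\setminus\mathcal S_k$. Since $s\in\mathcal S_j$, (2) shows that $U+\varphi+(c=s)$ is consistent.

(c) In the natural numbers, $B$ and $H_N$ are true. So $\chi(s)$ is true exactly when $s\in\mathcal S_N$.

(d) The arithmetical theorems of $U$ are those of $B+\exists x\,\chi(x)$. The added sentence is equivalent to the disjunction of the $H_k$ with $\mathcal S_k\ne\emptyset$. If $\mathcal S_\omega\ne\emptyset$, this disjunction is provable. Otherwise it is equivalent to $\neg\mathrm{Con}^e$, with $e\ge1$. That sentence is consistent with $B$, because $D_0$ implies it. It is also a false $\Sigma^0_1$ sentence, so $U$ is $\omega$-inconsistent. ∎

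*Proof (Corollary 1).* By Lemma 4, $|\mathcal S_\omega|\le1$. Also $s\in F(\{s\})$, so $s$ is the PTE if and only if $\mathcal S_k=\{s\}$ for some $k$. Now apply parts (a), (c) and (d) of Theorem 1. ∎

*Proof (Corollary 2).* Let $\theta_i$ follow $K_i=\{0\}\cup\{k\ge1:k\equiv i\pmod n\}$. Then $\mathcal S_1$ is the set of individually rational profiles. It contains the profile of maximin strategies.

In each later round only one player is active, and her favourite remaining profile survives. So $\mathcal S_\omega\ne\emptyset$. Since $\mathcal S_\omega\subseteq F(\mathcal S_\omega)$, Lemma 4 shows that it is a singleton. It is defined by lower bounds on payoffs, so its element is Pareto optimal. Theorem 1(c) concludes. ∎

*Proof (Theorem 2).* Take $g$ from Lemma 3, and let $d$ be the unique index with $H_d$. Define $\hat c=g$ if $g\in\mathcal S_d$, and $\hat c=\min\mathcal S_d$ otherwise. No $\mathcal S_k$ is empty, so $\mathrm{PA}\vdash\chi(\hat c)$.

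Reason in PA, with $\psi\in\Sigma^0_m$. Since $\chi(\hat c)$ is provable, $\Diamond(\psi\wedge\hat c=s)$ implies the right side of (2). Conversely, suppose $\Diamond(\psi\wedge H_k)$ with $s\in\mathcal S_k$. As $m\ge2$, the sentence $\psi\wedge H_k$ is provably equivalent to a $\Sigma^0_m$ sentence. Lemma 3 gives $\Diamond(\psi\wedge H_k\wedge g=s)$, and hence $\Diamond(\psi\wedge\hat c=s)$. Together with (2) and Theorem 1, this proves (a).

For (b), substitute $\hat c$ for $c$ in the derivation of (3) from $B+\chi(c)$. Then use (a) to replace $\mathrm{Poss}_U(\theta_i\wedge\varphi)$ by its counterpart for $B$ and $\hat c$. ∎

*Proof (Theorem 3).* Assume (a), take a finite game, and let $X(w)=\mathcal S_{h(w)}$. At grounded states, $X=\widehat X$ by Lemma 5(i).

At an ungrounded $w$, we have $X(w)=\mathcal S_\omega$. Every $X_w(E)$ is empty or one of the sets $\mathcal S_\beta$, so $\widehat X(w)\supseteq\mathcal S_\omega$. Every $\mathcal S_k$ with $k$ finite arises as some $X_w(\{w,v\})$, so $\widehat X(w)\subseteq\mathcal S_\omega$. Thus $X$ is a solution, and it is the greatest by Lemma 5(ii). This gives (b), and hence (c).

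Still assuming (a), let $Y$ be any solution for preemption without ties. Since $|\mathcal S_\omega|\le1$, Lemma 5 shows that $Y$ equals $\emptyset$ or $\mathcal S_\omega$ at each ungrounded state, and equals $X$ elsewhere. So every $Y_w(E)$ is again empty or one of the sets $\mathcal S_\beta$. Therefore $Y(w)=\widehat Y(w)\supseteq\mathcal S_\omega$, and $Y=X$. This gives (d).

If (a) fails, the least level of an ungrounded state is finite. Lemma 6 then refutes (b) and (c), and Lemma 7 refutes (d). ∎

*Proof (Theorem 4).* Lemma 5 shows that (a) implies (b), and (c) follows from (b). If (a) fails, Lemma 6 refutes (c). ∎

*Proof (Theorem 5).* (a) Let $A=\sigma(\Lambda)$. For $w\in\Lambda$ and $a\in\Sigma_i$ occurring in $A$,
$$u_i(\sigma(w))\ \ge\ u_i(\sigma(f(w,i,a)))\ \ge\min_{t\in A,\ t_i=a}u_i(t).$$
So $A\subseteq F(A)$, and Lemma 4 applies.

(b) Suppose $|X(w)|\ge2$. If $w$ saw itself, the evidence $\{w\}$ would give $X(w)\subseteq F(X(w))$, contrary to Lemma 4.

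Now let $w$ see $v$. For any $E$, let $E'$ consist of $w$ and the states of $E$ seen by $v$. By transitivity, and because $w$ does not see itself, $X_w(E')=X_v(E)$. Hence $X(w)\subseteq X(v)$. The evidence $\{w,v\}$ also gives $X(w)\subseteq F(X(v))$. Since $|X(v)|\ge2$, Lemma 4 forces $X(w)\subsetneq X(v)$.

The sets $X$ therefore increase strictly along every path from $w$. So all such paths have length below $|\Sigma|$, and $w$ is grounded with finite level. Lemma 5 concludes. ∎

## 6 Conclusion and summary

Each ingredient of Fourny's semantics has an arithmetical counterpart:

- Level-$k$ logical omniscience corresponds to the sentence $\mathrm{Con}^k$.
- The impossible worlds at level 0 correspond to models in which arithmetic appears inconsistent. Every strategy is refutable there, so rationality holds vacuously and need not be assigned by hand.
- The fading of omniscience under counterfactuals corresponds to Gödel's second theorem.
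- Full support is no longer a separate assumption. Its counterpart is Theorem 1(a).

On the frame $(\mathbb N,>)$, the unique solution consists of the pairs $(s,k)$ with $s\in\mathcal S_k$. These are the logically possible worlds of Fourny's canonical structure, together with its level 0. In his models, rationality is necessary but not necessarily so. In $T$, every iteration of necessity applies to each rationality axiom.

Two hypotheses cannot be dropped. With ties, Theorem 5(a) fails: in matching pennies, all four profiles can be possible if every deviation leads to a loss for the deviator. Without transitivity, Theorem 3 fails: on $\mathbb N$ with the successor relation, any periodic orbit of $F$, read backwards, is a solution, although no state is grounded.

The arithmetical results concern finite games and evidence that does not mention the play. The players of Theorem 2 are definable, and we do not claim that their definitions are algorithms. We leave open whether a theory like $T$ can capture the transfinite rounds of Theorem 4, and whether it has a counterpart for proofs of bounded length.
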